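# Private Selection from Counts at a Cost Sublinear in the Output Length

Claude

*Autonomous unpublished manuscript*

**Abstract.** The exponential mechanism chooses privately among $e^b$ options from a number of records that is linear in $b$. We show that this can be improved whenever the choice is a function of $K$ counting statistics and $\log K$ is small compared to $b$. No other assumption is made on the rule that makes the choice.

For every such rule we give an $(\varepsilon,\delta)$-differentially private mechanism that always outputs the value of the rule at some vector within $\alpha$ of the true statistics in every coordinate. For constant $\alpha$, $\varepsilon\le1$ and $\delta\ge e^{-b}$, it needs
$$\varepsilon^{-1}\Big(\sqrt{b\log(1/\delta)}+b^{3/4}\Big)\cdot\mathrm{polylog}(Kb)$$
records, whatever the size of the data universe. When $\log(1/\delta)$ lies between $\sqrt b$ and a small multiple of $b$, and $\varepsilon\ge1/\mathrm{poly}(b)$, this is worst-case optimal up to the logarithmic factor. In that range, choosing $k$ of $K$ candidates by their counts, under arbitrary joint constraints, costs about as much as evaluating $k$ fixed candidates. The mechanism is not computationally efficient.

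## 1 Introduction

Differential privacy [12] limits how much the output of an analysis may depend on any one record.

**Definition 1.1 (Differential Privacy).** Two datasets of $n$ records are *neighbors* if they differ in one record. A randomized mechanism $\mathcal M$ is $(\varepsilon,\delta)$-differentially private (DP) if, for all neighbors $D,D'$ and all events $E$,
$$\Pr[\mathcal M(D)\in E]\le e^{\varepsilon}\Pr[\mathcal M(D')\in E]+\delta .$$

Two tools appear in most private algorithms. The first is *selection*. The exponential mechanism [20] picks a nearly best candidate with only a logarithmic dependence on the number of candidates. Liu and Talwar [19] showed that selection remains cheap when the candidates are arbitrary private algorithms: picking one of $K$ costs a constant times as much privacy as running one. The second tool is *advanced composition* [13]: running $k$ candidates costs about $\sqrt{k\log(1/\delta)}$ times as much as running one.

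Many tasks call for both tools at once. A portfolio of models, an assignment or a tour consists of $k$ candidates that must fit together. If a good solution can be built greedily, one composes $k$ selections and pays $\sqrt k$. Otherwise the generic method is to treat each feasible combination as a single candidate. This gives $e^b$ options with $b\approx k\log K$, and a cost linear in $b$. We ask:

*Is the saving of advanced composition available for a selection problem that does not break into steps?*

We study this question for choices made from counts. Each record determines $K$ numbers in $[0,1]$, and we identify the record with this vector. Let $w(D)\in[0,1]^K$ be the average of the records of $D$. A *selection rule* is any function $f:[0,1]^K\to\mathcal Y$ with a finite range. Since $f$ may be discontinuous, we measure the quality of an output $y$ by its *backward error*
$$\mathrm{err}(y,w)=\inf\{\|w-c\|_\infty : c\in[0,1]^K,\ f(c)=y\}.$$

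Let $|\mathcal Y|\le e^b$, and for the moment fix the target error and $\varepsilon$. The exponential mechanism with score $-\mathrm{err}$ needs $O(b)$ records. Releasing all the counts with Gaussian noise needs about $\sqrt K$. Private multiplicative weights [17] needs about $\sqrt{\log|\mathcal X|}$ for a data universe $\mathcal X$, which does not help when records are unrestricted. So already for $K=b^2$, none of these methods beats $b$. Our main result does.

**Theorem 1.2.** There is an absolute constant $C$ such that the following holds. Let $f:[0,1]^K\to\mathcal Y$ be any rule, and let $b\ge\max\{2,\ln|\mathcal Y|\}$. Fix $\varepsilon\in(0,1]$, $\alpha\in[1/b,1]$ and $\delta\in[e^{-b},1/2]$, and suppose that
$$n\ \ge\ \frac{C\ln^9(Kb)}{\alpha\varepsilon}\left(\sqrt{b\ln\frac1\delta}+\frac{b^{3/4}}{\alpha^{1/4}}\right).\tag{1}$$
Then there is a mechanism $\mathcal M$ on datasets of $n$ records from $[0,1]^K$ such that

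(a) $\mathcal M$ is $(\varepsilon,\delta)$-DP.

(b) For every $D$, with probability one, $\mathrm{err}(\mathcal M(D),w(D))<\alpha$.

For constant $\alpha$ and $\varepsilon$, $K\le\exp(b^{o(1)})$ and $\delta\ge e^{-\sqrt b}$, the theorem needs $b^{3/4+o(1)}$ records. For smaller $\delta$ the first term of (1) dominates, and that term is the rate of advanced composition.

Taking $f$ to be an argmax gives a statement in the usual form for selection.

**Corollary 1.3.** For $y\in\mathcal Y$, let $q(y,\cdot):[0,1]^K\to\mathbb R$ be $1$-Lipschitz in $\ell_\infty$. Under the hypotheses of Theorem 1.2, there is an $(\varepsilon,\delta)$-DP mechanism whose output $y$ always satisfies
$$q(y,w(D))\ge\max_{y'}q(y',w(D))-2\alpha .$$

The first term of (1) is necessary, even for linear scores. The next statement is a version of the lower bound of Steinke and Ullman [27].

**Theorem 1.4.** Let $\mathcal Y=\{\pm1\}^K$ and $q(y,w)=\frac1K\sum_iy_i(w_i-\frac12)$. Let $\alpha\in(0,1/40]$, $\varepsilon\in(0,1]$ and $2\ln(eK/\varepsilon)\le\ln(1/\delta)\le K/3600$. Suppose that on every dataset an $(\varepsilon,\delta)$-DP mechanism comes within $2\alpha$ of the best score with probability at least $0.95$. Then
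$$n=\Omega\Big(\sqrt{K\ln(1/\delta)}\big/(\alpha\varepsilon)\Big).$$

Here $b=K\ln2$. Within the ranges of the two theorems, (1) is therefore worst-case optimal up to its logarithmic factor whenever $\ln(1/\delta)\ge\sqrt{b/\alpha}$. This holds simultaneously in $b$, $\alpha$, $\varepsilon$ and $\delta$.

Some dependence on $K$ is unavoidable, since choosing the largest of $K=e^b$ counts takes $\Omega(b)$ records [28]. The result also has three limitations. For inverse-polynomial $\delta$ it leaves a gap between $b^{1/2}$ and $b^{3/4}$. The statistics must be averages over records, so it does not cover general low-sensitivity scores or the black-box candidates of [19]. Finally, it bounds the number of records and not the running time.

The proof has two parts. We first attach to every vector $w_0$ a short weighted *list* of outputs. For every $w$ near $w_0$, a typical good output for $w$ is missing from this list only with exponentially small probability. The leading term in the logarithm of the list size is $b$ times the *square* of the distance from $w$ to $w_0$, and this square is the source of the saving. We then compute lists from small subsamples of the data. An adversary who changes records has little influence on a small subsample, so some outputs stay listed under every such change. A truncated exponential mechanism finds a listed output privately.

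We mention three uses of the theorem.

**Combinatorial optimization:** Suppose each person assigns a value in $[0,1]$ to each of $K$ items, and we want a set of $k$ items of high average value from a public family. For every family, constant accuracy takes $\tilde O\big((k^{3/4}+\sqrt{k\log(1/\delta)})/\varepsilon\big)$ records when $\delta\ge K^{-k}$. The exponential mechanism takes $O(k\log K/\varepsilon)$.

**Selecting several models together:** A rule may inspect the validation accuracies of many fixed models on many subpopulations, and return a collection of models that meets cost or coverage requirements. Theorem 1.2 protects the validation set without any sensitivity analysis of the rule.

**Adaptive data analysis:** An analyst may pose $T$ adaptively chosen rules, each with its own $K$ statistics and at most $e^b$ outputs. At constant accuracy, $\tilde O(\sqrt T\,b^{3/4})$ samples suffice for all answers to be valid for the population.

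### 1.1 Other Related Work

The selection framework of Liu and Talwar [19] was extended to Rényi privacy by Papernot and Steinke [23], and refined by Cohen et al. [9] and by Chaturvedi, Henzinger and Upadhyay [8]. These works allow far more general candidates than we do. They make no use of the fact that exponentially many candidates may be built from a few shared statistics.

Bounds sublinear in the output length are known for problems with sequential structure. Examples are top-$k$ selection, where $\sqrt k\log K$ is tight [28], and several problems with greedy approximation algorithms [16]. For linear scores in Euclidean geometry, Gaussian noise already gives $\sqrt b$. For a $k$-subset of $K$ counts, that argument loses a factor $\sqrt{K/k}$. Inverse sensitivity mechanisms [2] and privacy wrappers [18, 1] apply to arbitrary functions of the dataset, with guarantees related to backward error. We know of no published bound for arbitrary rules on counts that is sublinear in $b$, polylogarithmic in $K$ and independent of the universe.

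Several of our ingredients have earlier sources. Passing from short lists to privacy is familiar from private learning and replicability [14, 15, 6]. Those reductions run a list algorithm on many disjoint samples, which here would use up the whole saving. We use distance to instability [11] together with subsampling, as Smith and Thakurta [26] do, followed by a sparse selection step in the spirit of [5]. Our random probes of a gradient are an instance of Maurey's sampling method [24]. Conditioning on probes until the next one is uninformative resembles the pinning arguments of [21, 25]. The cancellation of first-order terms for an exchangeable pair is inspired by the theory of Markov type [3, 22]. The lower bound uses fingerprinting [7, 27].

### 1.2 Organization

Section 2 collects standard facts. Section 3 turns lists into a private mechanism. Section 4 constructs the lists and proves Theorem 1.2. Section 5 gives the applications. The appendices contain the deferred proofs and the lower bound.

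## 2 Preliminaries and Notation

Logarithms are natural unless marked otherwise. We write $H$ for entropy, $I$ for mutual information, $\mathrm{KL}$ for relative entropy and $h$ for binary entropy. The notation $\tilde O$ hides polylogarithmic factors. After discarding unused outputs we may assume that $f$ is onto. Then $\mathrm{err}(y,\cdot)$ is finite and $1$-Lipschitz in $\ell_\infty$.

The next two lemmas are standard. Their proofs are in Appendix A.

**Lemma 2.1.** For $\beta>0$ let $\varphi(z)=\frac1\beta\ln\sum_{i=1}^K(e^{\beta z_i}+e^{-\beta z_i})$. For all $z,a\in\mathbb R^K$:

(a) $\varphi(z)\ge\|z\|_\infty$, $\varphi(0)=\ln(2K)/\beta$, and $\|\nabla\varphi(z)\|_1\le1$.

(b) $\|\nabla\varphi(z+a)-\nabla\varphi(z)\|_1\le\beta\|a\|_\infty$.

(c) $\varphi(z+a)\le\varphi(z)+\langle\nabla\varphi(z),a\rangle+\frac\beta2\|a\|_\infty^2$.

**Lemma 2.2.**

(a) Let $X,X'$ be jointly distributed strings over an alphabet of size $A$. Suppose they agree outside $N$ fixed positions, and differ at each of those with probability at most $\tau$. Then for every $\sigma\in(0,1]$,
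$$|H(X)-H(X')|\le N\big(\tau\ln(A/\sigma)+\sigma\big).$$

(b) Let $P,Q$ be distributions on a finite set with $P(E)=Q(E)=p$. If $|\psi|\le r\mathbf 1_E$, then
$$|\mathbb E_P\psi-\mathbb E_Q\psi|\le2r\sqrt{p\,\mathrm{KL}(P\|Q)}.$$

(c) Let $\mathcal P$ be a family of distributions on a finite set $\mathcal Y$. Suppose $I(W;y)\le u$ whenever $W$ is a finitely supported random index into $\mathcal P$ and $y$ is drawn from the distribution indexed by $W$. Then some distribution $\pi$ satisfies $\mathrm{KL}(P\|\pi)\le u$ for all $P\in\mathcal P$.

## 3 Private selection from lists

In this section we assume that suitable lists are given.

**Definition 3.1.** An *$(\alpha,r,u,v)$-list system* for $f$ assigns to every $w\in[0,1]^K$ two distributions $\mu_w,\pi_w$ on $\mathcal Y$ such that:

(i) $\Pr_{y\sim\mu_w}[\mathrm{err}(y,w)\le\alpha/2]\ge3/4$.

(ii) If $\|w-w_0\|_\infty\le r$, then $\Pr_{y\sim\mu_w}[\mu_w(y)>e^u\pi_{w_0}(y)]\le e^{-v}$.

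Let $\lambda$ be the product of counting measure and Lebesgue measure on $\mathcal Y\times(0,1]$. The *list* at $w_0$ is
$$\mathcal L(w_0)=\{(y,\theta):\theta\le e^u\pi_{w_0}(y)\}.$$
It has measure at most $e^u$.

In our application $u$ is much larger than $v$, so condition (ii) is far from a privacy guarantee. Algorithm 1 closes this gap by subsampling. For a tuple of indices $B\in[n]^{n_0}$, let $w_B(D)$ be the average of the indexed records, counted with multiplicity.

> **Algorithm 1: Selection from subsampled lists.**
>
> Input: a dataset $D$, a parameter $\varepsilon$, and a data-independent $(\alpha,r,u,v)$-list system.
>
> Set $n_0=\lceil2\ln(4K)/r^2\rceil$ and $J=\lfloor rn/2\rfloor$.
>
> - For any dataset $D'$, let $p_{D'}(y,\theta)=\Pr_B[(y,\theta)\in\mathcal L(w_B(D'))]$, where $B$ is uniform in $[n]^{n_0}$.
> - Let $\mathrm{depth}_D(y,\theta)$ be the least number of records of $D$ that must be changed to obtain a $D'$ with $p_{D'}(y,\theta)<4e^{-v}$. It is $\infty$ if no such $D'$ exists.
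> - Let $\mathrm{score}_D(y,\theta)=\min\{J,\ \mathrm{depth}_D(y,\theta),\ n\cdot\max\{0,\alpha-\mathrm{err}(y,w(D))\}\}$.
> - Draw $(y,\theta)$ with $\lambda$-density proportional to $\exp\big(\frac\varepsilon2\mathrm{score}_D(y,\theta)\big)-1$, and output $y$.

**Theorem 3.2.** Fix $\varepsilon,\delta\in(0,1]$ and $0<r\le\alpha\le1$. Suppose that
$$v\ge\frac{2\ln(4K)}r+4\qquad\text{and}\qquad n\ge\frac{8\,(u+v+\ln(3/\delta))}{\varepsilon r}.$$
Then Algorithm 1 is well defined and $(\varepsilon,\delta)$-DP, and its output has backward error less than $\alpha$ with probability one.

The proof rests on three properties of the score.

**Lemma 3.3.** Under the hypotheses of Theorem 3.2, for every dataset $D$:

(a) Changing one record changes each score by at most $1$.

(b) $\lambda\{\mathrm{score}_D>0\}\le e^{u+v}/4$.

(c) $\lambda\{\mathrm{score}_D=J\}\ge1/2$.

*Proof.* Part (a) holds for each of the three terms in the minimum. For part (b), a positive score implies $p_D\ge4e^{-v}$, while $\int p_D\,d\lambda\le e^u$.

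For part (c), put $w=w(D)$. Draw $(y,\theta)$ uniformly from the region $\{\theta\le\mu_w(y)\}$. This region has measure one, and $y\sim\mu_w$.

Call $B$ *accurate* if $\|w_B(D)-w\|_\infty\le r$. Say that $B$ *misses* if $(y,\theta)\notin\mathcal L(w_B(D))$. By (ii), each fixed accurate $B$ misses with probability at most $e^{-v}$. By Markov's inequality and (i), with probability at least $1/2$ the point $(y,\theta)$ satisfies both
$$\Pr_B[B\text{ is accurate and misses}]\le4e^{-v}\qquad\text{and}\qquad\mathrm{err}(y,w)\le\alpha/2.\tag{2}$$
We show that every such point has score $J$. The third term in the score is at least $n\alpha/2\ge J$, so it remains to bound the depth.

Let $D'$ differ from $D$ on a set $T$ of at most $J$ indices. The tuple $B$ avoids $T$ with probability at least $(1-r/2)^{n_0}\ge e^{-rn_0}$. Conditioned on this, it is an independent sample from the records outside $T$, whose average is within $|T|/n\le r/2$ of $w$. By Hoeffding's inequality, $B$ is then accurate with probability at least $1-2Ke^{-n_0r^2/2}\ge1/2$. Since $v\ge rn_0+\ln16$,
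$$\Pr_B[B\text{ avoids }T\text{ and is accurate}]\ge\tfrac12e^{-rn_0}\ge8e^{-v}.$$
For these tuples $w_B(D')=w_B(D)$. By (2), those that miss have total probability at most $4e^{-v}$. Hence $p_{D'}(y,\theta)\ge4e^{-v}$. This holds for every such $D'$, so the depth exceeds $J$. ∎

*Proof of Theorem 3.2.* Let $a_D=\exp(\frac\varepsilon2\mathrm{score}_D)-1$ and $A_D=\int a_D\,d\lambda$. The hypothesis on $n$ gives $J\ge rn/4$, and so $\varepsilon J/2\ge u+v+\ln(3/\delta)$. By Lemma 3.3(c),
$$A_D\ge\tfrac12(e^{\varepsilon J/2}-1)\ge\tfrac14e^{\varepsilon J/2}.$$
Thus the algorithm is well defined. It samples only points of positive score, which proves the error bound.

Put $N=e^{u+v}/4$, so that $N/A_D\le\delta/3$ for every $D$. For neighbors $D,D'$, Lemma 3.3(a) and the bound $e^{\varepsilon/2}-1\le1$ give
$$a_D\le e^{\varepsilon/2}a_{D'}+\mathbf 1[\mathrm{score}_D>0].$$
Swapping $D$ and $D'$ and integrating gives $A_{D'}\le e^{\varepsilon/2}A_D+N$, by Lemma 3.3(b). So for every event $E$,
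$$\Pr\nolimits_D[E]\le e^{\varepsilon/2}\frac{A_{D'}}{A_D}\Pr\nolimits_{D'}[E]+\frac N{A_D}\le e^\varepsilon\Pr\nolimits_{D'}[E]+(e^{1/2}+1)\frac\delta3\le e^\varepsilon\Pr\nolimits_{D'}[E]+\delta.\qquad∎$$

## 4 Constructing the lists: entropy regularization with probes

We now show that every rule has a good list system.

**Theorem 4.1.** Let $f:[0,1]^K\to\mathcal Y$ be any rule and let $b\ge\max\{2,\ln|\mathcal Y|\}$. Fix $\alpha,r\in(0,1]$, $v\ge1$ and $\Lambda\ge2\ln(4K/r)$. Suppose that $\rho:=16\Lambda^3r/\alpha\le1$. Then $f$ has an $(\alpha,r,u,v)$-list system with
$$u=88\,\Lambda\, b\rho^2+700\,\Lambda^2v/\rho .\tag{3}$$

To see the idea, suppose that $\mu_w$ maximizes expected quality plus $1/b$ times the entropy of the output. This is the exponential mechanism. Moving $w$ by $r$ changes quality by about $r$, which is worth $br$ units of entropy, so the lists have size about $e^{br}$.

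To remove this first-order effect, we also reward the entropy of random samples from the gradient of the quality. We call these samples *probes*. The reward will force the probes to carry little information about $w$. After conditioning on some of them, the gradient is nearly uncorrelated with $w$, and only second-order effects remain.

One complication is that the gradient itself depends on $w$, whereas we need probes whose law does not. We therefore join a point $c\in f^{-1}(y)$ to $w$ by a chain of links, of which only the last depends on $w$. The other links receive geometrically fewer probes as they approach the last one, and near-optimality forces their gradients to approach its gradient.

### 4.1 The objective

Set
$$\beta=16\Lambda^2/\alpha,\qquad\Delta=\beta\Lambda r^2=\rho r,\qquad t=\lceil3(v+1)/\rho\rceil,\qquad\eta=r/t,\qquad\eta_0=\min\{\eta,\,1/(\beta b)\}.$$
Note that $\Lambda\ge2$, $\beta\ge4$, $\Delta\le r\le1/\beta$, $t\le7v/\rho$ and $\eta(v+1)\le\Delta/3$.

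Let $m\ge1$ be the largest integer with $2^{m-1}r\le1/\beta$. Then $m+1\le\log_2(1/r)\le\Lambda$. For $j\in[m]$ put
$$t_j=2^{m-j}t,\qquad\omega_j=\eta t_j=2^{m-j}r .$$
Thus $\omega_m=r$ and $1/(2\beta)<\omega_1\le1/\beta$. Let $\varphi$ be as in Lemma 2.1.

**Configurations.** A *configuration* is a tuple $Z=(y,c,z_1,\dots,z_m)$ with $c\in[0,1]^K$, $f(c)=y$ and $z_j\in\mathbb R^K$. Given $w$, define
$$z_{m+1}=w-c-\sum_{j\le m}z_j,\qquad\mathrm{cost}_w(Z)=\sum_{j=1}^{m+1}\varphi(z_j).$$
By the triangle inequality, $\mathrm{cost}_w(Z)\ge\|w-c\|_\infty\ge\mathrm{err}(y,w)$.

Put $g_0=0$ and $g_j=\nabla\varphi(z_j)$ for $1\le j\le m+1$. For $j\in[m]$ put $d_j=g_j-g_{j-1}$, so that $\|d_j\|_1\le2$. Among these vectors, only $g_{m+1}$ depends on $w$.

**Probes.** For $j\in[m]$, a *probe of type $j$* is a random vector in $\{0,\pm e_1,\dots,\pm e_K\}$. It equals $\mathrm{sign}(d_j(i))\,e_i$ with probability $|d_j(i)|/2$, and is $0$ with the remaining probability. Its mean is $d_j/2$, and it is nonzero with probability $\|d_j\|_1/2$. Replacing $d_j$ by $d_j'$ changes its law by at most $\|d_j-d_j'\|_1/2$ in total variation.

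Let $X$ be the string consisting of $t_j$ probes of type $j$ for each $j\in[m]$, all independent given $Z$.

**The objective.** For a finitely supported distribution $\nu$ on configurations, draw $Z\sim\nu$ and its probes $X$, and set
$$G_w(\nu)=-\mathbb E\,\mathrm{cost}_w(Z)+\eta_0H(y)+\eta H(X),\qquad V(w)=\sup_\nu G_w(\nu).$$
We call $\nu$ *$\zeta$-optimal at $w$* if $G_w(\nu)\ge V(w)-\zeta$.

The entropy terms are small:
$$\eta_0H(y)\le1/\beta,\qquad\eta H(X)\le\sum_j\omega_j\ln(2K+1)\le\Lambda/\beta.\tag{4}$$
In particular $V(w)$ is finite. For each $w$, fix a distribution $\nu_w$ that is $(e^{-v}\Delta/3)$-optimal at $w$. Let $\mu_w$ be the law of $y$ under $\nu_w$.

### 4.2 Properties of near-optimal distributions

We first check that $\mu_w$ is accurate, and that $\nu_w$ stays near-optimal when conditioned on a rare event.

**Lemma 4.2.** For every $w\in[0,1]^K$:

(a) $\Pr_{y\sim\mu_w}[\mathrm{err}(y,w)\le\alpha/2]\ge3/4$.

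(b) If $E\subseteq\mathcal Y$ and $\mu_w(E)\ge e^{-v}$, then $\nu_w$ conditioned on $y\in E$ is $\Delta$-optimal at $w$.

*Proof.* The point mass at $(f(w),w,0,\dots,0)$ shows that $V(w)\ge-(m+1)\ln(2K)/\beta\ge-\Lambda^2/(2\beta)$. Together with (4) and $\Delta\le1/\beta$, this gives
$$\mathbb E_{\nu_w}\mathrm{cost}_w\le\frac{\Lambda^2/2+\Lambda+2}\beta\le\frac{2\Lambda^2}\beta=\frac\alpha8 .$$
Part (a) follows from Markov's inequality.

For part (b), let $p=\mu_w(E)$. We may assume $p<1$. Let $\nu^E$ and $\nu^{\bar E}$ be the two conditional distributions. Revealing whether $y\in E$ lowers each entropy by at most $h(p)$, so
$$G_w(\nu_w)\le p\,G_w(\nu^E)+(1-p)\,G_w(\nu^{\bar E})+(\eta_0+\eta)h(p).$$
Now $G_w(\nu^{\bar E})\le V(w)$ and $h(p)/p\le1+\ln(1/p)\le v+1$. Therefore
$$V(w)-G_w(\nu^E)\le\frac{e^{-v}\Delta}{3p}+2\eta(v+1)\le\Delta.\qquad∎$$

Next we show that the gradients along the chain approach the last one.

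**Lemma 4.3.** Let $\nu$ be $\Delta$-optimal at $w$, and let $Z\sim\nu$. For every $j\in[m]$:

(a) $\mathbb E\|g_j-g_{m+1}\|_1\le3\beta\Lambda\omega_j$.

(b) A probe of type $j$ is nonzero with probability at most $5\beta\Lambda\omega_j$.

*Proof.* In each configuration, replace $z_j$ by $z_j-\omega_j\xi$, where $\xi=\mathrm{sign}(g_j-g_{m+1})$ coordinatewise. This replaces $z_{m+1}$ by $z_{m+1}+\omega_j\xi$. By Lemma 2.1(c), the cost decreases by at least
$$\omega_j\|g_j-g_{m+1}\|_1-\beta\omega_j^2 .$$

The output $y$ is unchanged. By Lemma 2.1(b), $g_j$ moves by at most $\beta\omega_j$ in $\ell_1$. Only probes of types $j$ and $j+1$ are affected, and there are at most $\frac32t_j$ of them. We can couple old and new probes so that each of these changes with probability at most $\beta\omega_j/2$. Apply Lemma 2.2(a) with $\sigma=r\le\omega_j$, noting that $\ln((2K+1)/r)\le\Lambda/2$. The term $\eta H(X)$ then decreases by at most
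$$\tfrac32\omega_j\big(\tfrac14\beta\Lambda\omega_j+\omega_j\big).$$

The objective cannot increase by more than $\Delta$, and $\Delta\le\beta\Lambda\omega_j^2$. Hence
$$\omega_j\,\mathbb E\|g_j-g_{m+1}\|_1\le\omega_j^2\big(\beta\Lambda+\beta+\tfrac38\beta\Lambda+\tfrac32\big)\le3\beta\Lambda\omega_j^2,$$
which is part (a).

For $j\ge2$, part (a) gives $\frac12\mathbb E\|d_j\|_1\le\frac32\beta\Lambda(\omega_j+\omega_{j-1})\le5\beta\Lambda\omega_j$. For $j=1$ we have $\frac12\|d_1\|_1\le\frac12\le\beta\omega_1$. This proves part (b). ∎

### 4.3 Nearby near-optimal distributions are hard to tell apart

The next lemma is the main step of the proof.

**Lemma 4.4.** Fix $w_0$, and let $W$ be a random index taking finitely many values. For each value $i$, let $w_i\in[0,1]^K$ satisfy $\|w_i-w_0\|_\infty\le r$, and let $\nu_i$ be $\Delta$-optimal at $w_i$. Draw $Z\sim\nu_W$, and let $y$ be its output. Then $I(W;y)\le u$, with $u$ as in (3).

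*Proof.* Let $X$ be the probes of $Z$. For $s=(s_1,\dots,s_m)$ with $0\le s_j\le t_j$, let $X^s$ consist of the first $s_j$ probes of each type $j$. Define
$$I_s=I(W;X^s),\qquad R(s)=I(W;X)-I_s\ge0 .$$

*Step 1: exchanging the index.* Fix $s$. Using fresh randomness, draw $W'$ from the conditional law of $W$ given $X^s$. Then $(W',X^s)$ has the same law as $(W,X^s)$. Let $\tilde X$ be a fresh string of probes of $Z$.

Let $\nu_i'$ be the law of $Z$ given $W'=i$. It is a feasible distribution, so
$$G_{w_i}(\nu_i')\le V(w_i)\le G_{w_i}(\nu_i)+\Delta .$$
Average this inequality over $i$. Since $W$ and $W'$ have the same law, we get
$$\eta_0\big(H(y\mid W')-H(y\mid W)\big)+\eta\big(H(\tilde X\mid W')-H(X\mid W)\big)\le\Delta+\Gamma(s),$$
where
$$\Gamma(s)=\mathbb E\big[\mathrm{cost}_{w_{W'}}(Z)-\mathrm{cost}_{w_W}(Z)\big].$$

The pair $(y,\tilde X)$ is independent of $W'$ given $X^s$. By data processing, $I(W';y)\le I_s$ and $I(W';\tilde X)\le I_s$. Also $H(\tilde X)=H(X)$. It follows that
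$$\eta_0\big(I(W;y)-I_s\big)+\eta R(s)\le\Delta+\Gamma(s).\tag{5}$$

Since $\varphi$ is $1$-Lipschitz in $\ell_\infty$, we always have $\Gamma(s)\le2r$. Taking $s=0$ in (5) gives
$$I(W;X)\le(\Delta+2r)/\eta\le3t.\tag{6}$$

*Step 2: the cost of the exchange.* Suppose that $s_j<t_j$ for all $j$. Let $X_j^+$ be the first probe of type $j$ that is not in $X^s$. Write $s+j$ for $s$ with its $j$-th entry increased by one, and put
$$\kappa_j(s)=I(W;X_j^+\mid X^s)=R(s)-R(s+j),\qquad p_j=5\beta\Lambda\omega_j .$$

Let $a=w_{W'}-w_W$, so that $\|a\|_\infty\le2r$. Evaluate $g_{m+1}$ at $w_W$. Only the last link depends on $w$, so Lemma 2.1(c) gives
$$\Gamma(s)\le\mathbb E\langle g_{m+1},a\rangle+2\beta r^2=\sum_{j=1}^m\mathbb E\langle d_j,a\rangle+\mathbb E\langle g_{m+1}-g_m,a\rangle+2\beta r^2 .$$
The last term is at most $\Delta$. By Lemma 4.3(a), applied to each $\nu_i$, the middle term is at most $2r\cdot3\beta\Lambda r=6\Delta$.

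Given $Z$, the probe $X_j^+$ has mean $d_j/2$ and is independent of $(W,W')$. Therefore
$$\mathbb E\langle d_j,a\rangle=2\Big(\mathbb E\langle X_j^+,w_{W'}-w_0\rangle-\mathbb E\langle X_j^+,w_W-w_0\rangle\Big).$$

Let $P$ be the law of $(X^s,X_j^+,W)$, and let $Q$ be the law of $(X^s,X_j^+,W')$. The law $Q$ is obtained from $P$ by making the last two entries independent given the first. Hence $\mathrm{KL}(P\|Q)=\kappa_j(s)$.

The inner product in the last display is at most $r$ in absolute value, and it vanishes unless $X_j^+\ne0$. That event has the same probability under $P$ and $Q$, and this probability is at most $p_j$ by Lemma 4.3(b). So Lemma 2.2(b) gives $\mathbb E\langle d_j,a\rangle\le4r\sqrt{p_j\kappa_j(s)}$. Substituting in (5),
$$\eta_0\big(I(W;y)-I_s\big)+\eta R(s)\le8\Delta+4r\sum_{j=1}^m\sqrt{p_j\kappa_j(s)}.\tag{7}$$

*Step 3: choosing how many probes to condition on.* Let $x=80m^2\Delta$ and $\Phi(s)=\eta R(s)+x$. Then $0<1/\Phi(s)\le1/x$ for every $s$.

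Start from $s=0$. As long as some $j$ satisfies
$$4r\sqrt{p_j\kappa_j(s)}>\Phi(s)/m,$$
replace $s$ by $s+j$. Such a step decreases $\Phi$ by $\eta\kappa_j(s)$. Using $p_j=5\beta\Lambda\eta t_j$, we get
$$\frac1{\Phi(s+j)}-\frac1{\Phi(s)}\ \ge\ \frac{\eta\kappa_j(s)}{\Phi(s)^2}\ >\ \frac\eta{16m^2r^2p_j}\ =\ \frac1{x\,t_j}.$$
If any type $j$ were increased $t_j$ times, then $1/\Phi$ would exceed $1/x$, which is impossible. So the procedure stops at some $s$ with $s_j<t_j$ for all $j$.

At this $s$, the last term of (7) is at most $\Phi(s)=\eta R(s)+x$. The terms $\eta R(s)$ on the two sides cancel, and we obtain
$$\eta_0\big(I(W;y)-I_s\big)\le88m^2\Delta .$$

By (6), $I_s\le3t\le21v/\rho$. Also
$$\Delta/\eta_0\le\Delta\beta b+\Delta/\eta=b\rho^2/\Lambda+\rho t\le b\rho^2/\Lambda+7v .$$
Since $m\le\Lambda$,
$$I(W;y)\le21v/\rho+88\Lambda^2\big(b\rho^2/\Lambda+7v\big)\le u.\qquad∎$$

*Proof of Theorem 4.1.* Condition (i) is Lemma 4.2(a). For condition (ii), fix $w_0$. Let $\mathcal P$ consist of the laws of $y$ under all distributions that are $\Delta$-optimal at some $w\in[0,1]^K$ with $\|w-w_0\|_\infty\le r$. By Lemmas 4.4 and 2.2(c), there is a distribution $\pi_{w_0}$ with $\mathrm{KL}(P\|\pi_{w_0})\le u$ for all $P\in\mathcal P$.

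Let $\|w-w_0\|_\infty\le r$, and let $E=\{y:\mu_w(y)>e^u\pi_{w_0}(y)\}$. Suppose that $\mu_w(E)>e^{-v}$. By Lemma 4.2(b), the law $P=\mu_w(\cdot\mid E)$ belongs to $\mathcal P$. But $P(y)\ge\mu_w(y)>e^u\pi_{w_0}(y)$ on its support, so $\mathrm{KL}(P\|\pi_{w_0})>u$. This is a contradiction. ∎

Combining Theorems 3.2 and 4.1 gives the main result.

*Proof of Theorem 1.2.* Put $L_*=\ln(1/\delta)+\sqrt{b/\alpha}$. The hypotheses give $1\le L_*\le2b$. Choose
$$\Lambda=C_0\ln(Kb),\qquad\rho=\sqrt{\frac{L_*}{2b}},\qquad r=\frac{\rho\alpha}{16\Lambda^3},\qquad v=\frac{2\ln(4K)}r+4 .$$
We have $1/r\le16\Lambda^3b\sqrt{2b}$. So $\Lambda\ge2\ln(4K/r)$ once $C_0$ is a large enough absolute constant, and Theorem 4.1 applies.

Now $v\le2\Lambda/r=32\Lambda^4/(\alpha\rho)$. Moreover $b\rho^2=L_*/2$, and since $L_*^2\ge b/\alpha$,
$$\frac1{\alpha\rho^2}=\frac{2b}{\alpha L_*}\le2L_* .$$
By (3), it follows that $u+v+\ln(3/\delta)=O(\Lambda^6L_*)$. Theorem 3.2 therefore applies as soon as $n$ exceeds a quantity of order
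$$\frac{\Lambda^6L_*}{\varepsilon r}=O\left(\frac{\Lambda^9\sqrt{bL_*}}{\alpha\varepsilon}\right).$$
Finally, $\sqrt{bL_*}\le\sqrt{b\ln(1/\delta)}+b^{3/4}\alpha^{-1/4}$, so (1) suffices. ∎

## 5 Applications

### 5.1 Optimization under arbitrary constraints

*Proof of Corollary 1.3.* Let $f(w)$ maximize $q(\cdot,w)$, with ties broken in a fixed way. The output of Theorem 1.2 equals $f(c)$ for some $c$ within $\alpha$ of $w=w(D)$. For every $y'$,
$$q(f(c),w)\ge q(f(c),c)-\alpha\ge q(y',c)-\alpha\ge q(y',w)-2\alpha.\qquad∎$$

Let $\mathcal Y$ be any family of $k$-subsets of $[K]$, so that $\ln|\mathcal Y|\le k\ln K$. The corollary applies to the average score $q(S,w)=\frac1k\sum_{i\in S}w_i$. This gives the bound stated in the introduction for assignments, tours and every other such family. It applies equally to nonlinear objectives such as $\min_{i\in S}w_i$.

For model selection, let the coordinates of a validation record indicate which subpopulations it belongs to, and which models classify it correctly within each. The guarantee then concerns the validation set. The models are treated as fixed, so the privacy of their training data must be accounted for separately.

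### 5.2 Adaptive data analysis with arbitrary rules

Let $D$ consist of $n$ independent samples from an unknown population. In each of $T$ rounds, an analyst who has seen the earlier answers chooses $K$ functions from the data universe to $[0,1]$. The analyst also chooses a rule on their means with at most $e^b$ outputs.

**Corollary 5.1.** Let $\alpha,\gamma\in(0,1)$ and $b\ge\max\{2,1/\alpha\}$. There is a mechanism that uses
$$n=\sqrt T\;b^{3/4}\,\alpha^{-9/4}\cdot\mathrm{polylog}(TKb/\gamma)$$
samples and has the following guarantee with probability at least $1-\gamma$. In every round, the answer is the value of that round's rule at a vector within $\alpha$, in $\ell_\infty$, of the population means.

*Proof.* Let $\varepsilon=\alpha/36$ and $\delta=\gamma\varepsilon/(4TK)$. Answer each round using Theorem 1.2 with accuracy $\alpha/2$ and privacy parameters
$$\varepsilon_1=\varepsilon\big/\sqrt{8T\ln(2/\delta)},\qquad\delta_1=\delta/(2T).$$
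In doing so, replace $b$ by $\max\{2b,\ln(1/\delta_1)\}$. The stated $n$ then satisfies (1). By advanced composition [13], the whole interaction is $(\varepsilon,\delta)$-DP.

We use the generalization theorem of Bassily et al. [4]. Suppose that $\varepsilon<1/3$, $\delta<\varepsilon/4$ and $n\ge\varepsilon^{-2}\log(4\varepsilon/\delta)$. Then a $[0,1]$-valued function output by an $(\varepsilon,\delta)$-DP algorithm has empirical and population means within $18\varepsilon$ of each other, except with probability $\delta/\varepsilon$.

By a union bound, with probability at least $1-\gamma$ all $TK$ empirical means are within $\alpha/2$ of their population values. The triangle inequality completes the proof. ∎

At constant accuracy, composing exponential mechanisms needs $\tilde O(\sqrt T\,b)$ samples [4]. Releasing every statistic needs $\tilde O(\sqrt{TK})$, and using fresh data in each round needs $\tilde O(T)$. Corollary 5.1 improves on all three when $K$ and $T$ are polynomial in $b$ and polynomially larger than $b^{3/2}$.

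## 6 Conclusions

For choices made from a moderate number of counts, the linear cost of the exponential mechanism is not inherent, whatever rule makes the choice. When $\log(1/\delta)\ge\sqrt{b/\alpha}$, and within the ranges of our theorems, the worst-case cost is that of advanced composition up to logarithmic factors.

We have not determined whether $\tilde O(\sqrt b)$ records suffice when $\delta$ is inverse polynomial. It is also natural to ask for the same theorem when the $K$ statistics are the mean scores of black-box private candidates, as in [19]. Theorem 4.1 applies to that setting unchanged, but the subsampling in Section 3 does not. Finally, we do not know which rules admit an efficient implementation.

## Appendix A: Deferred Proofs

### A.1 Proof of Lemma 2.1

Let $\xi$ be a random element of $\{\pm e_1,\dots,\pm e_K\}$, drawn with probability proportional to $e^{\beta\langle\xi,z\rangle}$. Then $\nabla\varphi(z)=\mathbb E\xi$, which has $\ell_1$ norm at most one. The other two claims in part (a) are immediate from the definition. Moreover,
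$$\langle a',\nabla^2\varphi(z)\,a\rangle=\beta\,\mathrm{Cov}(\langle\xi,a\rangle,\langle\xi,a'\rangle)\le\beta\|a\|_\infty\|a'\|_\infty .$$
Integrating along the segment from $z$ to $z+a$ gives parts (b) and (c). ∎

### A.2 Proof of Lemma 2.2

For part (a), let $\tau_i=\Pr[X_i\ne X_i']$. Summing over the $N$ designated positions, Fano's inequality gives
$$H(X)-H(X')\le H(X\mid X')\le\sum_i\big(h(\tau_i)+\tau_i\ln A\big).$$
The entropy $h(\tau_i)$ is at most the cross-entropy with a coin of bias $\sigma/(1+\sigma)$. That is,
$$h(\tau_i)\le\tau_i\ln(1/\sigma)+\ln(1+\sigma)\le\tau_i\ln(1/\sigma)+\sigma .$$
This proves one direction, and the other is symmetric.

For part (b), the Cauchy–Schwarz inequality gives
$$\sum_E|P-Q|\le\Big(\sum_E(\sqrt P+\sqrt Q)^2\Big)^{1/2}\Big(\sum(\sqrt P-\sqrt Q)^2\Big)^{1/2}.$$
The first sum on the right is at most $4p$. The second is at most $\mathrm{KL}(P\|Q)$, because Jensen's inequality gives
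$$\mathrm{KL}(P\|Q)\ge-2\ln\sum\sqrt{PQ}\ge2-2\sum\sqrt{PQ}.$$

For part (c), consider the sets $\{\pi:\mathrm{KL}(P\|\pi)\le u\}$ for $P\in\mathcal P$. They are closed subsets of a compact simplex. For a finite subfamily, the redundancy–capacity theorem [10, Section 13.1] states that $\min_\pi\max_P\mathrm{KL}(P\|\pi)=\max_WI(W;y)$. So any finitely many of these sets have a common point. By compactness, they all do. ∎

## Appendix B: Lower Bounds

We prove Theorem 1.4. The argument combines fingerprinting with group privacy, following [27]. We include it because our accuracy requirement is different.

Write $L=\ln(1/\delta)$, and set
$$g=\min\{\lfloor L/(2\varepsilon)\rfloor,\,n\},\qquad N=\lceil20\alpha n/g\rceil .$$
Then $20\alpha n\le Ng\le n$. For the upper bound, note that $N=1$ if $g>n/2$, and otherwise $Ng\le20\alpha n+g\le n$.

Draw $p$ uniformly from $[0,1]^K$. Given $p$, draw $x_1,\dots,x_N\in\{0,1\}^K$ independently, each with independent coordinates and mean $p$. Let $\bar x$ be their average. The dataset contains $g$ copies of each $x_a$, and its remaining records equal $\frac12\mathbf 1$. Let $y$ be the output of the mechanism.

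*Accuracy forces correlation.* We have $w(D)-\frac12\mathbf 1=\frac{Ng}n(\bar x-\frac12\mathbf 1)$. So whenever $y$ is within $2\alpha$ of the best score,
$$\langle y,2\bar x-\mathbf 1\rangle\ge\|2\bar x-\mathbf 1\|_1-K/5 .$$
In the remaining event, which has probability at most $0.05$, the shortfall is at most $2K$. By Jensen's inequality, $\mathbb E|2\bar x_i-1|\ge\mathbb E|2p_i-1|=1/2$. Hence $\mathbb E\langle y,2\bar x-\mathbf 1\rangle\ge K/5$.

Given the data, $y$ is independent of $p$, and the posterior mean of $p_i$ is $(N\bar x_i+1)/(N+2)$. Therefore
$$\sum_{a=1}^N\mathbb E\langle y,x_a-p\rangle=\frac N{N+2}\,\mathbb E\langle y,2\bar x-\mathbf 1\rangle\ge\frac K{15}.\tag{8}$$

*Privacy limits correlation.* Fix $a$. Let $y'$ be the output when all $g$ copies of $x_a$ are replaced by copies of an independent draw. Given $p$, the output $y'$ is independent of $x_a$. With $\tau=\sqrt{KL/2}$, Hoeffding's inequality gives
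$$\Pr[\langle y',x_a-p\rangle>\tau]\le e^{-L}.$$
By group privacy for $g\le L/(2\varepsilon)$ records,
$$\Pr[\langle y,x_a-p\rangle>\tau]\le e^{L/2}e^{-L}+\delta e^{L/2}/\varepsilon\le2e^{-L/2}/\varepsilon\le1/K .$$
The inner product is at most $K$, so $\mathbb E\langle y,x_a-p\rangle\le\tau+1\le\sqrt{KL}$.

Comparing with (8) gives $N\ge\frac1{15}\sqrt{K/L}\ge4$. In particular $g\ne n$, so $g\ge L/(4\varepsilon)$. Also $20\alpha n/g\ge N-1\ge N/2$. We conclude that
$$n\ge\frac{gN}{40\alpha}\ge\frac{\sqrt{KL}}{2400\,\alpha\varepsilon}.\qquad∎$$
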